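\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for the Lower-level Duality Based\\ Majorization Minimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning the weights of nonsmooth regularizers is a bilevel program, for which Chen, Xu, Jiang and So proposed a majorization minimization algorithm based on lower-level duality. Their main theorem states that bounded iterates accumulate only at KKT points of a relaxed problem, and that they converge when the data are semi-algebraic. We give a short proof of both statements from one inequality between objective values. For convergence, we bound each step of the algorithm by a chord of a single bounded semi-algebraic curve, whose coordinates are eventually monotone. The proof uses no Kurdyka--\L ojasiewicz inequality, no relative error estimate and no multipliers of the subproblems. For real-valued data we obtain the theorem as stated. For extended-valued data the literal statement is false, and we prove it with the qualifications made explicit.
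\end{abstract}

\section{Introduction}

A regularized learning model depends on weights that must be fixed before training. Choosing them to minimize a validation error leads to the bilevel program (BLP)
\begin{equation}\label{eq:blp}
\min_{x\in\R^n,\ \lambda\in\R^\tau_+} L(x)
\qquad\text{s.t.}\quad
x\in\argmin_{\hat x}\Big\{l(\hat x)+\sum_{i=1}^\tau\lambda_iP_i(\hat x)\Big\}.
\end{equation}
The validation loss $L$, the training loss $l$ and the regularizers $P_i$ are proper, closed and convex, and none of them has to be smooth.

\citet{chen2024} express the lower-level (LL) problem through its duality gap and allow this gap to be at most $\epsilon$. They solve the resulting problem by the Lower-level Duality based Majorization Minimization Algorithm (LDMMA). Their main result, Theorem 4.6, asserts convergence to Karush--Kuhn--Tucker (KKT) points. This paper gives a simpler proof of it.

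\subsection{Related Work}

The proof of \citet{chen2024} is close to earlier analyses of difference-of-convex methods for BLPs \citep{gao2022,ye2023}. It verifies a nonsmooth constraint qualification, bounds the multipliers of the subproblems by contradiction, and takes limits in their optimality conditions. It then computes the subdifferential of a merit function and derives a relative error estimate. Finally, it invokes the Kurdyka--\L ojasiewicz (KL) inequality and the abstract convergence theorem of \citet{attouch2013}.

Majorization of constraints goes back at least to \citet{marks1978}. A known obstacle to convergence of the whole sequence is that a majorized constraint can be active where the original one is not. A multiplier for the first is then not a multiplier for the second, a point that the relative error step of \citet{chen2024} passes over. \citet{bolte2016} deal with it by applying the KL inequality to the value function of the subproblem, and \citet{yu2021} use a potential with additional variables. Recently, \citet{xu2026} have used an exact penalty and approximate subdifferentials. \citet{lewis2023} give a concise treatment of majorization minimization through slopes, and derive the KL inequality from curve selection, monotonicity and stratification. All of these arguments estimate a subgradient or a slope and then apply the KL inequality.

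Controlling a descent trajectory by a curve of worst points, one for each level, is the \emph{talweg} idea. It underlies the proof of the KL inequality by \citet{kurdyka1998}, and was developed by \citet{bolte2010}, \citet{daniilidis2017} and \citet{dacunto2021}. We borrow this idea, with a Moreau envelope deciding which point is worst.

Our preparatory steps also have precedents. Moving toward a Slater point to restore feasibility is the device of \citet{robinson1975}. Using only a quadratic bound on the model error is the viewpoint of \citet{drusvyatskiy2021}. Bounding the next objective value by a Moreau envelope is familiar from composite gradient methods \citep{nesterov2013}. The sufficient decrease estimate for LDMMA, and the use of the zero duality gap to obtain a constraint qualification, are from \citet{chen2024}; we prove the versions we need.

\subsection{Our Motivations and Contributions}

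Our aim is to pass from objective values to step lengths directly. Let $z^k$ be the iterates and $t_k$ their objective values. We construct a bounded semi-algebraic curve $\gamma$ such that, for some constant $C$ and all large $k$,
\[
\|z^{k+2}-z^{k+1}\|\le C\,\|\gamma(t_{k+2})-\gamma(t_k)\|.
\]
Since $t_k$ is monotone, each coordinate of $\gamma(t_k)$ is eventually monotone, and so the right-hand side is summable. We are not aware of an earlier use of this two-step comparison. Our contributions are the following.
\begin{itemize}
\item We show by a convex combination that an LDMMA step lowers the objective as much as a proximal step on the nonconvex feasible set is guaranteed to (Lemma~\ref{le:comp}).
\item We obtain the KKT conditions from one convex program at the accumulation point, so no sequence of multipliers or subgradients appears.
\item We obtain convergence from one chain of inequalities. The only semi-algebraic tools are the Tarski--Seidenberg theorem and the monotonicity theorem in one variable.
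\end{itemize}

\section{Duality Based Reformulation for BLP}

We recall the setting of \citet{chen2024}. Write $z=(x,\lambda,r,\rho)$, where $r\in\R^\tau$ and $\rho=(\rho_1,\dots,\rho_\tau)\in(\R^n)^\tau$. Let $\pi_i$ be the closed perspective of the conjugate $P_i^*$:
\[
\pi_i(\lambda_i,\rho_i)=\sup_{u\in\dom P_i}\{\rho_i^Tu-\lambda_iP_i(u)\}\quad\text{if }\lambda_i\ge0,
\]
and $\pi_i=+\infty$ if $\lambda_i<0$. For $\lambda_i>0$ this is $\lambda_iP_i^*(\rho_i/\lambda_i)$. For $\lambda_i=0$ and real-valued $P_i$, it is $0$ at $\rho_i=0$ and $+\infty$ elsewhere. Put
\begin{gather*}
F(z)=l(x)+l^*\Big(-\sum_{i}\rho_i\Big)+\sum_{i}\pi_i(\lambda_i,\rho_i),\\
f(z)=L(x),\qquad g(z)=F(z)+\lambda^Tr-\epsilon,\qquad h_i(z)=P_i(x)-r_i,
\end{gather*}
where $\epsilon>0$ is fixed and $i$ ranges over $[\tau]=\{1,\dots,\tau\}$. The $\epsilon$-approximate problem is
\begin{equation}\label{eq:eps}
\min_{z\in\cX} f(z)\qquad\text{s.t.}\quad g(z)\le0,\quad h_i(z)\le0,\ i\in[\tau],
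\end{equation}
with $\cX=\{z:\lambda\ge0\}$.\footnote{\citet{chen2024} also list $r\ge0$ in $\cX$, although their problems (12) and (13) do not impose it. For nonnegative regularizers it is implied by $h_i\le 0$, and including it only enlarges the normal cone in \eqref{eq:kkt}.} The functions $f$, $F$ and $h_i$ are closed and convex, so the feasible set $\Omega$ of \eqref{eq:eps} is closed. The constraint $g\le0$ already forces $z\in\cX$.

\section{Majorization Minimization Algorithm}

The algorithm replaces each product $\lambda_ir_i$ by an upper model. Let $b(u)=u_1u_2$ for $u\in\R^2$.

\begin{definition}\label{def:m}
A function $m(u;v)$ of $u,v\in\R^2$ is a \emph{majorization} of $b$ if, with $\nabla$ acting on $u$,
\begin{enumerate}
\item $m(u;v)\ge b(u)$ and $m(v;v)=b(v)$;
\item $m(\cdot\,;v)$ is continuously differentiable and $\nabla m(v;v)=\nabla b(v)$;
\item $\nabla m(u;v)$ is locally Lipschitz in $v$.
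\end{enumerate}
As in the original analysis, the constant in item 3 is understood to be uniform for $u$ in bounded sets.
\end{definition}

Fix $\beta>0$. Given $z^k$, set
\[
f^k(z)=f(z)+\frac\beta2\|z-z^k\|^2,\qquad
g^k(z)=F(z)+\sum_i m(\lambda_i,r_i;\lambda_i^k,r_i^k)-\epsilon .
\]
LDMMA takes for $z^{k+1}$ an optimal solution, of finite value, of the subproblem
\begin{equation}\label{eq:sub}
\min_{z\in\cX} f^k(z)\qquad\text{s.t.}\quad g^k(z)\le0,\quad h_i(z)\le0,\ i\in[\tau].
\end{equation}
It is initialized by solving the LL problem at some $\lambda^0\ge0$. The choice of $z^0$ plays no role below.

\section{Theoretical Investigations}\label{sec:th}

In this section we state three lemmas and the convergence theorem. Their proofs are in Appendix~\ref{app:proofs}. We write $\partial$ for the limiting subdifferential, $N$ for the normal cone and $\ri$ for the relative interior.

\begin{definition}\label{def:kkt}
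A point $z^*\in\Omega$ is a \emph{KKT point} of \eqref{eq:eps} if there are $\mu_0,\dots,\mu_\tau\ge0$ with $\mu_0g(z^*)=0$, $\mu_ih_i(z^*)=0$ for $i\in[\tau]$, and
\begin{equation}\label{eq:kkt}
0\in\partial f(z^*)+\mu_0\partial g(z^*)+\sum_{i=1}^\tau\mu_i\partial h_i(z^*)+N_\cX(z^*).
\end{equation}
If $l$ and all $P_i$ are real-valued, terms with a zero multiplier are omitted. Otherwise we use the usual convention for extended-valued functions, $0\,\partial\varphi=N_{\dom\varphi}$.
\end{definition}

The following conditions hold automatically when $L$, $l$ and the $P_i$ are real-valued.

\begin{assumption}\label{as}
(a) The sets $\ri\dom l$ and $\ri\dom P_i$, $i\in[\tau]$, have a common point. (b) $L$ is finite near each accumulation point of $\{x^k\}$.
\end{assumption}

Part (a) is the hypothesis under which \citet[Theorem 2.1]{chen2024} derive the reformulation. Part (b) makes explicit their use of the boundedness of $\partial L$ along convergent subsequences.

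In the three lemmas, Assumption~\ref{as} holds, $L$ is bounded below and $\{z^k\}$ is bounded. Fix a closed ball $B$ whose interior contains the closure of $\{z^k\}$, and put
\[
S=\Omega\cap B,\qquad t_k=f(z^k).
\]
The first lemma contains all that we use about $m$.

\begin{lemma}\label{le:basic}
{\rm(i)} There is $c>0$ such that $q_y:=g+c\|\cdot-y\|^2$ is convex for every $y$, and $g\le g^k\le q_{z^k}$ on $B$ for every $k$.
{\rm(ii)} For $k\ge1$ we have $z^k\in S$ and
\begin{equation}\label{eq:dec}
\frac\beta2\|z^{k+1}-z^k\|^2\le t_k-t_{k+1}.
\end{equation}
\end{lemma}

Thus $t_k$ decreases to a finite limit $t_\infty$. Since $\Omega$ and $f$ are closed, every accumulation point $z^*$ lies in $S$ and satisfies $f(z^*)\le t_\infty$. The next lemma is where $\epsilon>0$ is used.

\begin{lemma}[Slater point]\label{le:slater}
For each accumulation point $z^*$ there is $w\in B$ with $f(w)<\infty$, $q_{z^*}(w)<0$ and $h_i(w)<0$ for all $i\in[\tau]$.
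\end{lemma}

These points yield the inequality on which both parts of the theorem rest.

\begin{lemma}[Comparison]\label{le:comp}
There are $K>0$ and $k_0\ge1$ such that
\begin{equation}\label{eq:comp}
t_{k+1}\le f(z)+K\|z-z^k\|^2\qquad\text{for all }z\in S\text{ and }k\ge k_0 .
\end{equation}
\end{lemma}

\begin{theorem}\label{th:main}
Let $\{z^k\}$ be a bounded sequence generated by LDMMA with $\epsilon,\beta>0$, and let $L$ be bounded below. If the data are not all real-valued, let Assumption~\ref{as} hold.
\begin{enumerate}
\item[\rm(i)] Every accumulation point of $\{z^k\}$ is a KKT point of \eqref{eq:eps}.
\item[\rm(ii)] If $L$, $l$ and all $P_i$ are semi-algebraic, then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $\{z^k\}$ converges to a KKT point of \eqref{eq:eps}.
\end{enumerate}
\end{theorem}

For real-valued $L$, $l$ and $P_i$, this is Theorem 4.6 of \citet{chen2024} with no added hypothesis. That case includes all the losses and regularizers in their examples, and $F$ may still take the value $+\infty$, as it does for the lasso. For extended-valued data the printed statement needs qualification. Appendix~\ref{app:ex} shows that it is false if either Assumption~\ref{as}(b) or the normal cone convention is dropped.

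We remark that $m$ does not have to be convex or semi-algebraic. \citet{chen2024} also use the model $m(u;v)=\frac12(\frac{v_2}{v_1}u_1^2+\frac{v_1}{v_2}u_2^2)$, which meets Definition~\ref{def:m} only for $v>0$. It satisfies
\[
0\le m(u;v)-b(u)=\frac{(v_1u_2-v_2u_1)^2}{2v_1v_2}\le\frac12\Big(\frac{v_1}{v_2}+\frac{v_2}{v_1}\Big)\|u-v\|^2 .
\]
Hence Lemma~\ref{le:basic}, and with it the theorem, holds for this model whenever the ratios $\lambda_i^k/r_i^k$ stay bounded away from $0$ and $\infty$. This is so if the points $(\lambda_i^k,r_i^k)$ and their accumulation points lie in the region $v>0$.

\section{Conclusion}

We have derived the convergence theorem for LDMMA from the two inequalities \eqref{eq:dec} and \eqref{eq:comp}. The proof of finite length uses nothing else about the algorithm. It applies to any sequence in a compact semi-algebraic set $S$ that satisfies both inequalities for a closed semi-algebraic function $f$. It also carries over unchanged to data definable in an o-minimal structure on the real field, which allows losses such as the logistic loss.

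\appendix
\bigskip
\noindent Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:th}. Appendix~\ref{app:ex} gives the two examples with extended-valued data.

\section{Proofs in Section \ref{sec:th}}\label{app:proofs}

We use four textbook facts. In the first two, the functions are proper and convex, and the relative interiors of their domains have a common point.
\begin{itemize}
\item[(F1)] \emph{Fenchel duality} \citep[Theorem 16.4]{rockafellar1970}. We have
\[
\inf_x\sum_{i=0}^\tau\varphi_i(x)=-\inf_\rho\Big\{\varphi_0^*\Big(-\sum_{i=1}^\tau\rho_i\Big)+\sum_{i=1}^\tau\varphi_i^*(\rho_i)\Big\}.
\]
\item[(F2)] \emph{Convex KKT theorem.} Let $z^*$ minimize $\varphi$ subject to finitely many constraints $\psi_i\le0$, all of which are strict at some point of $\dom\varphi$. Then there are $\mu_i\ge0$ with $\mu_i\psi_i(z^*)=0$ and $0\in\partial\varphi(z^*)+\sum_i\mu_i\partial\psi_i(z^*)$, where $0\,\partial\psi_i=N_{\dom\psi_i}$. This is the multiplier theorem on the intersection of the domains \citep[\S8.3, Theorem 1]{luenberger1969}, followed by the sum rule \citep[Theorem 23.8]{rockafellar1970}.
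\item[(F3)] \emph{Tarski--Seidenberg} \citep[Proposition 2.2.4]{bochnak1998}. A set defined from semi-algebraic sets by a first-order formula over $\R$ is semi-algebraic.
\item[(F4)] \emph{Monotonicity} \citep[Chapter 3, (1.2)]{dries1998}. A semi-algebraic function $(a,\infty)\to\R$ is monotone, possibly constant, on $(a,a+\delta)$ for some $\delta>0$.
\end{itemize}

\subsection{Proof for Lemma \ref{le:basic}}

\begin{proof}
(i) Take a disc containing $(\lambda_i,r_i)$ for all $z\in B$ and all $i$. By Definition~\ref{def:m} there is $M\ge1$ such that, for $u,v$ in this disc,
\[
\|\nabla m(u;v)-\nabla b(u)\|=\|\nabla m(u;v)-\nabla m(u;u)\|\le M\|u-v\| .
\]
Integrating along the segment from $v$ to $u$ gives $0\le m(u;v)-b(u)\le\frac M2\|u-v\|^2$. Summing over $i$ gives $g\le g^k\le q_{z^k}$ on $B$, with $c=M/2$. Each $q_y$ is convex, because $c\ge\frac12$ and $\lambda^Tr+\frac12\|\lambda\|^2+\frac12\|r\|^2=\frac12\|\lambda+r\|^2$.

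(ii) For $k\ge1$ we have $h_i(z^k)\le0$ and $g^k(z^k)=g(z^k)\le g^{k-1}(z^k)\le0$. So $z^k$ lies in $S$ and is feasible for \eqref{eq:sub}. Hence $f^k(z^{k+1})\le f^k(z^k)$, which is \eqref{eq:dec}.
\end{proof}

\subsection{Proof for Lemma \ref{le:slater}}

\begin{proof}
Apply (F1) with $\varphi_0=l$, and with $\varphi_i$ equal to $\lambda_i^*P_i$ on $\dom P_i$ and to $+\infty$ elsewhere, so that $\varphi_i^*=\pi_i(\lambda_i^*,\cdot)$. Neither infimum is $+\infty$, since $z^*\in\Omega$. Thus both are finite and their sum is $0$.

When $\lambda=\lambda^*$ and $r_i=P_i(x)$, the two objectives in (F1) add up to $g+\epsilon$. Choose $\hat x$ and $\hat\rho$ nearly optimal, and then $\hat r_i$ slightly above $P_i(\hat x)$. As $\epsilon>0$, the point $\hat z=(\hat x,\lambda^*,\hat r,\hat\rho)$ has $g(\hat z)<0$ and $h_i(\hat z)<0$.

On the segment from $z^*$ to $\hat z$ the variable $\lambda$ is constant, so $g$ is convex there. For $w=z^*+s(\hat z-z^*)$ with $0<s\le1$, we get
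\[
q_{z^*}(w)\le s\,g(\hat z)+cs^2\|\hat z-z^*\|^2,\qquad h_i(w)\le s\,h_i(\hat z)<0 .
\]
For small $s$ the first bound is negative, $w\in B$, and $f(w)<\infty$ by Assumption~\ref{as}(b).
\end{proof}

\subsection{Proof for Lemma \ref{le:comp}}

\begin{proof}
Consider the open sets $\{y:q_y(w)<-\eta\}$, where $\eta>0$ and $w$ is one of the points given by Lemma~\ref{le:slater}. They cover the compact set of accumulation points. Finitely many of them therefore cover it, and their union contains $z^k$ for all large $k$. So there are $\eta>0$, $k_0\ge1$ and points $w^k$, taken from a finite set of such $w$, with $q_{z^k}(w^k)\le-\eta$ for $k\ge k_0$. Choose $R>0$ with $f^k(w^k)-t_{k+1}\le R$ for all these $k$.

Given $z\in S$ and $k\ge k_0$, set
\[
\theta=\frac c\eta\|z-z^k\|^2,\qquad u=\frac{z+\theta w^k}{1+\theta}\in B .
\]
Convexity gives $h_i(u)\le0$ and $(1+\theta)\,q_{z^k}(u)\le c\|z-z^k\|^2-\theta\eta=0$. By Lemma~\ref{le:basic}(i), $u$ is feasible for \eqref{eq:sub}. Hence
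\[
(1+\theta)\,t_{k+1}\le(1+\theta)f^k(u)\le f^k(z)+\theta f^k(w^k).
\]
It follows that $t_{k+1}\le f^k(z)+\theta R$, which is \eqref{eq:comp} with $K=\beta/2+cR/\eta$.
\end{proof}

\subsection{Proof for Theorem \ref{th:main}}

\begin{proof}
(i) Let $z^*$ be an accumulation point. Passing to the limit in \eqref{eq:comp} along a subsequence gives $f(z^*)\le t_\infty\le f(z)+K\|z-z^*\|^2$ for all $z\in S$. Since $g\le q_{z^*}$ and $z^*$ is interior to $B$, the point $z^*$ is a local, hence global, solution of the convex program
\[
\min_z\ f(z)+K\|z-z^*\|^2\qquad\text{s.t.}\quad q_{z^*}(z)\le0,\quad h_i(z)\le0,\ i\in[\tau].
\]
Lemma~\ref{le:slater} supplies the strictly feasible point required by (F2). For the condition on domains, note that $\dom g$ is the product of $\dom l$ with a convex set, while $\dom f$ and $\dom h_i$ restrict only $x$. A small move from $x^*$ toward the point in Assumption~\ref{as}(a) lands in $\ri\dom l$, in every $\ri\dom P_i$, and in the interior of $\dom L$. So (F2) applies.

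The two quadratic terms have zero value and zero gradient at $z^*$. The convex subdifferentials of the objective and of $q_{z^*}$ at $z^*$ are therefore $\partial f(z^*)$ and $\partial g(z^*)$ \citep[8.8(c) and 8.12]{rw1998}. As $0\in N_\cX(z^*)$, we obtain complementarity and \eqref{eq:kkt}, with the normal cone convention.

Suppose now that $l$ and all $P_i$ are real-valued, so that $N_{\dom h_i}=\{0\}$. If $\mu_0>0$, nothing remains to be shown. If $\mu_0=0$, observe that normals to $\dom g$ have zero $x$- and $r$-components. The $r$-component of the inclusion then gives $\mu_i=0$ for all $i$, and the $x$-component gives $0\in\partial L(x^*)$. Thus \eqref{eq:kkt} holds with the zero terms omitted.

\medskip
(ii) Define the envelope
\[
e(y)=\inf_{z\in S}\big\{f(z)+K\|z-y\|^2\big\}.
\]
It is finite, and it is upper semicontinuous as an infimum of continuous functions. For $t\ge t_\infty$ the set $\{y\in S:f(y)\le t\}$ is compact and contains the accumulation points. The maximizers of $e$ on this set thus form a nonempty compact set. Let $\gamma(t)$ be its lexicographically smallest point. Conjugates, $S$, $e$ and $\gamma$ are all defined from $L$, $l$ and the $P_i$ by first-order formulas, so $\gamma$ is semi-algebraic by (F3).

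Put $y^k=\gamma(t_k)$. For $k\ge k_0$,
\[
t_{k+1}\ \le\ e(z^k)\ \le\ e(y^k)\ \le\ t_{k+2}+K\|y^{k+2}-y^k\|^2 .
\]
The first inequality is \eqref{eq:comp}. The second holds because $z^k$ competes in the maximization that defines $y^k$. For the third, take $z=y^{k+2}$ in the definition of $e(y^k)$ and use $f(y^{k+2})\le t_{k+2}$. Together with \eqref{eq:dec}, this gives
\begin{equation}\label{eq:chord}
\|z^{k+2}-z^{k+1}\|\le\sqrt{2K/\beta}\;\|y^{k+2}-y^k\| .
\end{equation}

Each coordinate of $y^k$ is eventually monotone in $k$. This is clear if $t_k$ is eventually constant, and otherwise it follows from (F4) with $a=t_\infty$. Since $y^k\in B$, telescoping in each coordinate gives $\sum_k\|y^{k+2}-y^k\|<\infty$. By \eqref{eq:chord}, $\sum_k\|z^{k+1}-z^k\|<\infty$. Hence $\{z^k\}$ converges, and its limit is a KKT point by (i).
\end{proof}

\section{Examples with Extended-valued Data}\label{app:ex}

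In both examples $n=\tau=1$, $P_1=0$, $\epsilon=\frac12$ and $z^0=(x^0,\lambda^0,r^0,\rho^0)=(0,1,0,0)$, where $x^0$ solves the LL problem. The majorization $m$ and the parameter $\beta$ are arbitrary. The data are semi-algebraic, $L$ is bounded below, and Assumption~\ref{as}(a) holds. Finiteness of $F$ forces $\rho=0$.

\begin{example}[Assumption~\ref{as}(b) cannot be dropped]
Let $l(x)=x^2/2$, and let $L(x)=-\sqrt{x-1}$ on $[1,2]$ and $+\infty$ elsewhere. Feasible points of \eqref{eq:sub} satisfy $x^2/2+\lambda r\le\frac12$ with $\lambda,r\ge0$, so those of finite value have $x=1$. The proximal term then gives $z^k=(1,1,0,0)$ for all $k\ge1$. This is not a KKT point, because $\partial L(1)=\emptyset$.
\end{example}

\begin{example}[The normal cones cannot be dropped]
Let $l$ be the indicator function of $\{0\}$, and let $L(x)=(x-1)^2$. Every feasible point has $x=0$, so $z^k=z^0$ for all $k$. Since $g(z^0)=-\epsilon<0$, we must have $\mu_0=0$. If the term $0\,\partial g(z^0)$ were omitted, the $x$-component of \eqref{eq:kkt} would read $0=L'(0)=-2$.
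\end{example}

\end{document}
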